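\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\def\setN{\mathbb{N}}
\def\setZ{\mathbb{Z}}
\def\Zq{\tfrac1q\mathbb{Z}}

\title{Optimal soft arc consistency with integer costs:\\
a dichotomy for conservative finite-valued languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft arc consistency derives a lower bound for a valued constraint satisfaction problem by moving costs between constraints and values. The best such bound can be found by linear programming when costs may be divided at will, but finding it is \textsf{NP}-hard when they must remain integers. We ask which constraints cause this hardness. We answer the question for every finite language of finite-valued cost functions, of any arity, used with arbitrary weights and arbitrary unary costs.

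Call a language \emph{switchable} if its domain can be ordered so that each function becomes submodular when the order is reversed in some of its arguments, or if it belongs to one exceptional family in which values are coded by two bits. For a switchable language, the best integer bound is computable in polynomial time, by a generalisation of graph matching, and is attained by a sequence of moves that never creates a negative cost. This covers weighted \textsc{Max-2-Sat} and \textsc{Max-Cut}. For every other language, and at every fixed precision, the best bound is \textsf{NP}-hard to approximate within some constant factor.
\end{abstract}

\section*{Introduction}

Branch and bound solvers for valued constraint satisfaction problems (VCSPs) obtain their lower bounds by reformulation. Costs are projected from constraints onto values, or extended in the opposite direction, until some cost that every assignment must pay becomes visible. Cooper and Schiex~\cite{CS} based their definition of soft arc consistency on these two operations. They observed that the bound depends on the choices made, and proved that finding the best arc consistent closure of a \textsc{Max-CSP} is \textsf{NP}-hard.

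Later work has responded to this obstacle in two ways:
\begin{itemize}
\item one may keep integer costs and give up optimality. Full directional and existential arc consistency~\cite{LS,EDAC} are fast, but need not find the best bound.
\item one may keep optimality and give up integer costs. Optimal soft arc consistency (OSAC)~\cite{OSAC,Revisited} solves a linear program that goes back to Schlesinger (see~\cite{Werner}). It moves rational costs simultaneously, and its result may be out of reach of any sequence of moves that keeps all costs non-negative.
\end{itemize}
For which constraints is neither concession necessary? Submodular constraints on an ordered domain are one such class. There OSAC finds the optimum of the VCSP itself~\cite{Cooper08}, and integrality is classical~\cite{Edmonds}. Among finite-valued languages that are \emph{conservative}, meaning that all unary costs are available, no other language can be solved exactly in polynomial time unless $\textsf{P}=\textsf{NP}$~\cite{KZ}. But lower bounds matter most for problems that cannot be solved exactly. For these, the results that we know of concern the rational bound. With binary constraints it is a maximum flow on Boolean domains (roof duality, see~\cite{HHS,Kolmogorov}), and is as hard as general linear programming on three values~\cite{PW}.

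In this paper, we classify all finite languages of finite-valued functions, used with arbitrary weights and unary costs, by the complexity of the best \emph{integer} bound. For the languages that we call switchable, this bound is computable in polynomial time, even with weights written in binary, and simultaneous moves are no stronger than ordinary ones. For all others it is \textsf{NP}-hard to approximate within some constant factor, and remains so if costs may be cut into any fixed number of parts.

The tractable side cannot be obtained by rounding down the OSAC bound, since it contains maximum matching in non-bipartite graphs. Its simplest case is close to the integer skew-symmetric flows of Tutte~\cite{GK}. In general we rely on the blossom algorithm of Kazda, Kolmogorov and Rol\'inek~\cite{KKR}, together with a proximity result that deals with large weights.

\section{Notations and definitions}

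A VCSP $V$ has a set of variables with a common domain $D$ of size $d\geq2$, a unary constraint $c_i:D\to\setN$ on each variable $i$, and a list of constraints $c_P:D^P\to\setN$ whose scopes $P$ have at least two variables. Constraints with the same scope are not merged. All costs are finite and are combined by addition. Following~\cite{CS}, $f_{\min}(V)$ denotes the sum of the minima of all the constraints, unary ones included. It is a lower bound on the cost of every assignment.

A \emph{language} $\Gamma$ is a finite set of functions $f:D^r\to\setN$, of various arities $r\geq 2$. In a VCSP \emph{over} $\Gamma$, each $c_P$ is a positive integer multiple of a function of $\Gamma$ and the $c_i$ are arbitrary. Numbers are written in binary. We write $[\cdot]$ for the $0$--$1$ truth value of a statement.

\begin{definition}
Let $q$ be a positive integer. A \emph{move} of precision $q$ chooses $c_P$, $i\in P$, $a\in D$ and $\alpha\in\Zq$. It adds $\alpha$ to $c_i(a)$ and subtracts $\alpha$ from every $c_P(t)$ with $t_i=a$. It is a \emph{projection} if $\alpha>0$, an \emph{extension} if $\alpha<0$, and is \emph{legal} if no cost becomes negative.

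$R_q(V)$ is the largest value of $f_{\min}$ reachable from $V$ by legal moves of precision $q$. $B_q(V)$ is the largest value reachable when legality is not required.
\end{definition}

Moves preserve the cost of every assignment, so $R_q(V)\leq B_q(V)$ are both lower bounds. The OSAC bound is $\max_qB_q(V)$. As in~\cite{Revisited}, a move may shift only part of a cost. The closures in the \textsc{Max-AC} problem of~\cite{CS} are more restricted: on finite costs they use only projections of the largest legal amount.

The combined effect of all the moves on one constraint has a simple description.

\begin{definition}
A real function on $D^r$ is \emph{separable} if it is a sum of unary functions, its \emph{components}. A \emph{minorant} of $f$ is a separable function $\ell\leq f$. Its \emph{tight set} is $\{t:\ell(t)=f(t)\}$. The minorant is \emph{maximal} if every value occurs at every argument in some tight tuple.
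\end{definition}

Thus $\ell$ is maximal exactly when $f-\ell$ is arc consistent. Components are unique up to additive constants, and can be taken in $\Zq$ if the function has its values there.

\begin{lemma}\label{minorants}
$B_q(V)$ is the maximum of
\[\min_x\Bigl(\sum_ic_i(x_i)+\sum_P\ell_P(x_P)\Bigr)\]
over all choices of minorants $\ell_P$ of $c_P$ with values in $\Zq$. The maximum is attained by maximal minorants.
\end{lemma}
\begin{proof}
A sequence of moves subtracts a separable function $\psi_P$ from each $c_P$ and adds its components to the unary constraints. The resulting $f_{\min}$ is the displayed expression for $\ell_P=\psi_P+\min(c_P-\psi_P)$. Conversely, moving the components of given minorants makes $f_{\min}$ at least this expression. Finally, raising each entry of each component in turn, as far as possible, makes a minorant maximal and cannot lower the expression.
\end{proof}

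The definition of $B_q$ and the lemma also apply to integer costs of either sign, which we allow in intermediate constructions.

\section{Switchable languages}

A familiar problem shows what an algorithm for $B_1$ must be able to do. Given a graph, take a Boolean variable $x_v$ with unary cost $x_v$ for each vertex, and a constraint $(1-x_u)(1-x_v)$ for each edge. The optimum is the size of a minimum vertex cover. The maximal minorants of an edge constraint are the functions $s_{uv}(1-x_u-x_v)$ with $0\leq s_{uv}\leq1$, and they give the bound
\[\sum_{uv}s_{uv}+\sum_v\min\Bigl(0,\,1-\sum_us_{uv}\Bigr).\]
Nothing is gained by letting $\sum_us_{uv}$ exceed $1$. Hence $B_1$ is the size of a maximum matching, and the OSAC bound that of a maximum fractional matching. On a triangle, $B_1$, the OSAC bound and the optimum are $1$, $3/2$ and $2$.

The edge constraint is not submodular, but it becomes so when one of its arguments is complemented. On an odd cycle this cannot be done consistently for all the edges. We shall see that doing it for each constraint separately is enough.

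\subsection{Chains and squares}

A function $h$ on a sublattice of $\{0,1\}^n$ is \emph{submodular} if $h(x\wedge y)+h(x\vee y)\leq h(x)+h(y)$ for all $x,y$. For $z\in\{0,1\}^n$, a function is \emph{$z$-submodular} if it becomes submodular when the coordinates $p$ with $z_p=1$ are complemented.

\begin{definition}
An \emph{encoding} is a map $\beta$ from $D$ onto a set $L$ of one of two kinds:
\begin{itemize}
\item the \emph{chain} $L=\{x\in\{0,1\}^{d-1}:x_1\geq\dots\geq x_{d-1}\}$;
\item the \emph{square} $L=\{0,1\}^2$.
\end{itemize}
We apply $\beta$ to tuples argument by argument, and call its coordinates \emph{bits}. A \emph{diagonal} is a pair of complementary vectors of $L$. The chain has one diagonal and the square has two.
\end{definition}

\begin{definition}\label{switchable}
A language $\Gamma$ is \emph{switchable} if there is an encoding $\beta$ for which every $f\in\Gamma$ can be written $f=u+h\circ\beta$, where $u$ is separable and $h:L^r\to\mathbb{R}$ has the following property: for all diagonals $\delta_1,\dots,\delta_r$ there is $z\in\delta_1\times\dots\times\delta_r$ such that $h$ is $z$-submodular.
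\end{definition}

For the chain this just says that $D$ has a total order for which each $f\in\Gamma$ is submodular once the order is reversed in some arguments. These arguments may depend on $f$.

\begin{example}
Every binary language on a Boolean domain is switchable. On $D=\{1,\dots,d\}$, a switchable language may mix convex functions of $x-y$ or of $x+y$ with concave functions of $\pm x_1\pm\dots\pm x_r$. On $D=\{0,1\}^2$, the language consisting of $[x_1\neq y_1]$ and $[x_2\neq y_2]$ is switchable by means of the square.
\end{example}

\begin{example}
The Boolean function $xyz$, which is the cost of a ternary clause, is not switchable: any two of its three arguments would need opposite orders. On three values, neither $[x=y]$ nor $[x\neq y]$ is switchable, since each has mixed second differences of both signs in any order.
\end{example}

\subsection{The dichotomy}

\begin{theorem}\label{main}
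Let $\Gamma$ be a finite language of functions with values in $\setN$, and fix $q\geq1$. Consider VCSPs over $\Gamma$, with arbitrary weights and unary costs.
\begin{enumerate}
\item If $\Gamma$ is switchable, then $R_q(V)=B_q(V)$ for every $V$. This number, and minorants that attain it, can be computed in polynomial time.
\item Otherwise there is $\varepsilon>0$ such that approximating either $R_q$ or $B_q$ within a factor $1-\varepsilon$ is \textsf{NP}-hard, even if the costs and the number of constraints on each variable are bounded by a constant.
\end{enumerate}
\end{theorem}

Sections~\ref{balancing} and~\ref{tractable} prove the first part. Since all costs can be multiplied by $q$, we may take $q=1$ there. Section~\ref{hard} proves the second part.

\section{Balancing bases}\label{balancing}

We first solve a problem on Boolean variables. Separable functions are then affine, and we call their linear coefficients \emph{slopes}.

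\subsection{Bases and exchanges}

\begin{definition}
Let $g:\{0,1\}^n\to\setZ$ be $z$-submodular. A \emph{base} of $g$ is an integer affine function $\ell\leq g$ that equals $g$ at $z$ and at the complement of $z$.
\end{definition}

For $z=0$, the slope vectors of the bases are the integer points of the usual base polytope. There are finitely many bases, and they ignore any coordinate that $g$ ignores. They all have the same value at the centre $(\frac12,\dots,\frac12)$ of the cube. We need three classical facts.

\begin{theorem}\label{facts}
Let $g,g_1,\dots,g_k:\{0,1\}^n\to\setZ$ be $z$-submodular for the same $z$.
\begin{enumerate}
\item[(a)] There are bases $\ell_j$ of $g_j$ such that $\min\sum_j\ell_j=\min\sum_jg_j$.
\item[(b)] Let the integer $K\geq1$ bound the absolute slopes of the bases of $g$. Give each coordinate $2K$ Boolean \emph{ports}. Accept an assignment of the ports if the numbers of ones at the coordinates, less $K$, are the slopes of a base. After complementing the ports of the coordinates with $z_p=1$, the accepted assignments are the bases of a matroid.
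\item[(c)] If $\ell,\ell'$ are bases of $g$, then $\ell'-\ell$ is a sum, with no cancellation of slopes, of \emph{exchanges} $\eta=\pm(x_p-\frac12)\pm(x_{p'}-\frac12)$, $p\neq p'$, each of which makes $\ell+\eta$ a base.
\end{enumerate}
\end{theorem}

Part (a) combines Edmonds' min-max theorem with the fact that an integer base of a sum is a sum of integer bases~\cite{Edmonds}, \cite[Chapters 44--46]{Schrijver}. Part (b) is Helgason's construction~\cite{Helgason}. Part (c) is Brualdi's bijective exchange theorem~\cite{Brualdi}, applied to port assignments for $\ell$ and $\ell'$ that are nested at each coordinate.

Fix a finite set $\mathcal{G}$ of integer functions on Boolean cubes, each supplied with a vector $z$ for which it is $z$-submodular.

\begin{problem}[\textsc{Balance}]
We are given $n$ bits, an integer affine function $\lambda$ of them, and $m$ \emph{terms}. A term is a function of $\mathcal{G}$ applied to distinct bits, together with a number of \emph{copies} written in binary. A \emph{configuration} chooses a base for each copy. Its \emph{total} $\Lambda$ is $\lambda$ plus all the chosen bases, and its \emph{value} is the minimum of $\Lambda$ on $\{0,1\}^n$. Find a configuration of maximum value, given by the number of copies of each term that use each base.
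\end{problem}

If $s\in\setZ^n$ is the slope vector of $\Lambda$, the value is $\Lambda(\frac12,\dots,\frac12)-\frac12\|s\|_1$. The first summand is the same for all configurations, so the task is to minimise $\|s\|_1$.

\subsection{The case of few copies}

Suppose that each node of a graph carries a non-empty list of Boolean assignments to its incident edges. A labelling chooses one assignment at each node, and an edge is \emph{inconsistent} if its two ends disagree. Kazda, Kolmogorov and Rol\'inek~\cite[Theorem 21]{KKR} find a labelling with the fewest inconsistent edges in polynomial time, provided that every list is an even $\Delta$-matroid. We use only that this class contains the set of bases of any matroid, with any set of coordinates complemented.

\begin{lemma}\label{few}
\textsc{Balance} can be solved in time polynomial in the input size and the total number of copies.
\end{lemma}
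\begin{proof}
Make a node for each copy, with an edge for each port and the list given by Theorem~\ref{facts}(b). This list has constant size. Suppose that bit $p$ has $N_p$ ports in all, of which the copies set $j_p$ to one. Then $|s_p|=|j_p-t_p|$ for an integer $t_p$ that does not depend on the configuration. Moving $t_p$ to the nearest point of $[0,N_p]$ changes the objective by a constant, so assume that it lies there.

We attach Tutte's gadget~\cite{Tutte} to these ports. Each port ends at its own outer node, and the $N_p$ outer nodes are completely joined to $N_p-t_p$ inner nodes. All the new nodes require exactly one incident edge to be one. The outer ends of the edges of the gadget, ports included, then carry $N_p$ ones, and the opposite ends carry $j_p+N_p-t_p$ ones. So at least $|j_p-t_p|$ of these edges are inconsistent. For equality, let $t_p$ outer nodes select their ports, forming a set nested with the $j_p$ ports that carry a one, and match the other outer nodes to the inner nodes. An optimal labelling therefore minimises $\|s\|_1$.
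\end{proof}

\subsection{The case of many copies}

We now round a fractional solution and show that few copies need to be corrected. The same strategy is used for $b$-matchings~\cite{Anstee}. The extra difficulty here is that two exchanges which are each possible in a copy need not be possible together. The \emph{distance} between two configurations is the sum, over all copies, of the $1$-norm of the difference of their slopes. Implied constants depend only on $\mathcal{G}$.

\begin{lemma}\label{proximity}
Let $a$ be a configuration for which $\|s(a)\|_1$ exceeds the minimum by at most $E$. Some optimal configuration differs from $a$ in $O(n(E+mn))$ copies.
\end{lemma}
\begin{proof}
Let $b$ be an optimal configuration nearest to $a$. The \emph{type} of a copy consists of its term and its bases in $b$ and in $a$. There are $O(m)$ types. In each copy, decompose the change from $b$ to $a$ into $O(1)$ exchanges by Theorem~\ref{facts}(c), in the same way for copies of the same type. Each exchange has two slopes $\pm1$, and all the slopes add up to $s(a)-s(b)$.

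At each bit, pair slopes $+1$ with slopes $-1$ until only one sign is left. This links the exchanges into paths and cycles, which we call \emph{trails}. Choose the pairing with the most trails. No trail contains three pairs at the same bit, since two of them would be traversed in the same direction, and re-pairing these two would split off a cycle. So a trail has at most $2n+1$ exchanges. Its total slope vector $\sigma$ has $\|\sigma\|_1\leq2$, and its non-zero entries have the signs of the corresponding entries of $s(a)-s(b)$.

Put $\gamma(\sigma)=\|s(b)+\sigma\|_1-\|s(b)\|_1\geq-2$. A convex function of one variable that vanishes at $0$ is superadditive on arguments of equal sign. Applying this at each bit gives
\[\sum_{\text{trails}}\gamma(\sigma)\leq\|s(a)\|_1-\|s(b)\|_1\leq E.\]
Call a type \emph{rare} if it has at most $2n$ copies. The number $\rho$ of trails that contain an exchange from a rare type is $O(mn)$. The exchanges of any other trail can be applied to $b$ in \emph{distinct} copies of the appropriate types. The result is a configuration with slopes $s(b)+\sigma$ that is nearer to $a$. It is not optimal, so $\gamma(\sigma)\geq1$. There are therefore at most $E+3\rho$ trails, and at most $(2n+1)(E+3\rho)$ exchanges.
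\end{proof}

\begin{theorem}\label{balance}
For fixed $\mathcal{G}$, \textsc{Balance} can be solved in polynomial time.
\end{theorem}
\begin{proof}
Allow the number of copies of each term that use each base to be fractional, and minimise $\|s\|_1$ by linear programming. Round these $O(m)$ numbers down and give arbitrary bases to the remaining copies. This yields a configuration $a$ with $E=O(m)$. By Lemma~\ref{proximity}, only $N=O(mn^2)$ copies need to change. Copies with the same term and the same base in $a$ are interchangeable. Keep $N$ copies of each such class, or all if there are fewer, and add the bases of the others to $\lambda$. Lemma~\ref{few} solves the remaining instance.
\end{proof}

\section{Optimal reformulation of switchable VCSPs}\label{tractable}

\subsection{From values to bits}

Fix an encoding $\beta$, and give each variable its own set of bits. A \emph{bundle} is a sum of functions of $\mathcal{G}$, with non-negative integer multiplicities, whose vectors $z$ are restrictions of a common vector. Theorem~\ref{facts}(a) therefore applies to the copies in a bundle. We always include $xy$ and $x(1-y)$ in $\mathcal{G}$, with all their admissible vectors $z$.

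\begin{definition}
A \emph{representation} of $c_P$ is an identity $c_P=u_P+G_P\circ\beta$, where $u_P$ is integer and separable and $G_P$ is a bundle on the bits of $P$, such that every maximal integer minorant of $c_P$ is $u_P+\ell\circ\beta$ for an affine $\ell$ satisfying $\ell\leq G_P$ on the whole cube.
\end{definition}

Each bit is the only difference between some two points of $L$. So an affine function is determined by its values on $L^r$, and has integer coefficients if these values are integers.

\begin{lemma}\label{slopes}
If $\ell$ is affine and $\ell\circ\beta$ is a maximal minorant of $h\circ\beta$, then the absolute slopes of $\ell$ are at most $\max_{L^r}h-\min_{L^r}h$.
\end{lemma}
\begin{proof}
Let $x,x'\in L$ differ in one bit. Take a tight tuple whose $i$th argument has code $x$, and change this code to $x'$. Then $\ell$ increases by no more than $h$ does. The same holds with $x$ and $x'$ interchanged.
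\end{proof}

\begin{lemma}\label{represent}
If $\Gamma$ is switchable, then for each $f\in\Gamma$ there are $u$ and a $z$-submodular $\bar h$ such that $wf=wu+(w\bar h)\circ\beta$ is a representation for every positive integer $w$, once $\bar h$ is included in $\mathcal{G}$.
\end{lemma}
\begin{proof}
Write $f=u+h\circ\beta$ as in Definition~\ref{switchable}. We first show that every maximal minorant $\sum_j\varphi_j$ of $wf$ has the form $wu+\ell\circ\beta$ with $\ell$ affine. For the chain this is immediate, because every unary function is affine in the bits.

For the square, fix an argument $i$. Take vectors $z,z'$ for two choices of diagonals that differ only at $i$, and let $U$ be the set of bits where $z$ and $z'$ differ. Then $U$ contains one bit of argument $i$, and both bits or neither of each other argument. As $h$ is both $z$- and $z'$-submodular, its mixed second differences between $U$ and the other bits are both non-negative and non-positive. So $h$ is a function of the bits in $U$ plus a function of the other bits. By maximality,
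\[\varphi_i(a)-wu_i(a)=\min_{t:\,t_i=a}\Bigl(wh(\beta(t))+\sum_{j\neq i}(wu_j-\varphi_j)(t_j)\Bigr).\]
This splits into two independent minima, each involving one bit of $\beta(a)$. It is therefore affine in these bits, as required.

We may now replace $u$ by a maximal integer minorant of $f$. This changes $h$ by an affine function and makes it integer. Let $K=\max h-\min h$, and extend $h$ to the whole cube by
\[\bar h(x)=\min_{y\in L^r}\bigl(h(y)+K\|x-y\|_1\bigr).\]
It agrees with $h$ on $L^r$. It is $z$-submodular, for any $z$ given by Definition~\ref{switchable}, because partial minimisation preserves submodularity. Finally, $\ell\leq wh$ on $L^r$, and the absolute slopes of $\ell$ are at most $wK$ by Lemma~\ref{slopes}. Hence $\ell\leq w\bar h$ everywhere.
\end{proof}

\subsection{Reaching the best bound}

Together with Lemma~\ref{represent}, the next result proves the first part of Theorem~\ref{main}. For the chain we use the penalty $\pi(x)=\sum_px_{p+1}(1-x_p)$, a bundle that vanishes exactly on $L$.

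\begin{theorem}\label{reach}
Let $\mathcal{G}$ be fixed. If $V$ is given with a representation of each $c_P$, then $B_1(V)$ and minorants that attain it can be computed in polynomial time. Moreover $R_1(V)=B_1(V)$.
\end{theorem}
\begin{proof}
Split each $u_P$ into integer components $u_{P,i}$. Put $\hat c_i=c_i+\sum_Pu_{P,i}$, and $h_i(x)=\min\{\hat c_i(a):\beta(a)=x\}$ for $x\in L$. We extend $h_i$ to a function $G_i$ on the bits of $i$ that is an affine function plus a bundle. On the square, $h_i$ already has this form. On the chain, $h_i$ is affine and we take $G_i=h_i+M\pi$. Here $M$ is the sum of the absolute slopes of $h_i$ and of the bounds of Lemma~\ref{slopes}, over all bits of $i$ and all constraints on $i$. The functions $G_P$ and $G_i$ together form an instance of \textsc{Balance} of polynomial size.

Given a configuration, let $\ell_P\leq G_P$ be the sum of the bases chosen in $G_P$. Let $\lambda_i\leq G_i$ be the affine part of $G_i$ plus the bases chosen in it. A \emph{state} is a configuration together with a splitting of each $\ell_P$ into integer affine functions $\ell_{P,i}$ of the bits of single variables. A state describes the reformulation
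\[c'_P=(G_P-\ell_P)\circ\beta,\qquad c'_i=\hat c_i+\sum_P\ell_{P,i}\circ\beta.\]
With $\Lambda_i=\lambda_i+\sum_P\ell_{P,i}$, we have
\begin{equation}\label{state}
c'_P\geq0,\qquad c'_i\geq\Lambda_i\circ\beta,\qquad\sum_i\Lambda_i=\Lambda.
\end{equation}
So the minorants $u_P+\ell_P\circ\beta$ give a bound at least equal to the value of the configuration.

Conversely, suppose that maximal integer minorants $u_P+\ell_P\circ\beta$ have been moved onto the unary constraints. We claim that the result is described by a state in which
\begin{equation}\label{start}
\min\Lambda_i=\min c'_i\quad\text{for all }i.
\end{equation}
Theorem~\ref{facts}(a), applied to $-\ell_P$ and the copies in $G_P$, gives a sum of bases $\ell_P^+$ with $\ell_P\leq\ell_P^+\leq G_P$. The separable function $(\ell_P^+-\ell_P)\circ\beta$ is non-negative and vanishes on a set of tuples that uses every value at every argument. It is therefore zero, and $\ell_P$ is itself a sum of bases. Split it according to the amounts actually moved. By the choice of $M$, the minimum of $G_i+\sum_P\ell_{P,i}$ on the cube is attained on $L$, so it equals $\min c'_i$. A second application of Theorem~\ref{facts}(a) now chooses bases in $G_i$ that satisfy~(\ref{start}).

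By Lemma~\ref{minorants}, the optimal value of the \textsc{Balance} instance is thus $B_1(V)$. Theorem~\ref{balance} gives the first assertion.

For the second, begin by projecting the largest legal amount from every constraint onto every value in turn. The amounts moved form maximal minorants, so by~(\ref{start}) we reach a state in which every $\Lambda_i$ is non-negative. We keep this property while approaching a fixed optimal configuration $b$.

If the current configuration $a$ is not optimal, then $|s_p(a)|>|s_p(b)|$ for some bit $p$, belonging to a variable $i$. In some copy, the change from $a$ to $b$ has a slope at $p$ opposite in sign to $s_p(a)$. Theorem~\ref{facts}(c) gives an exchange in this copy that reduces the distance to $b$. It can be written
\[\eta=[x_{p'}=e']-[x_p=e],\]
where $e$ is the value of $x_p$ at which $\Lambda_i$ is strictly larger. Since $\Lambda_i$ is integer and non-negative, $\Lambda_i\geq[x_p=e]$. Let $j$ be the variable to which $p'$ belongs. Subtracting $[x_p=e]$ from $\Lambda_i$ and adding $[x_{p'}=e']$ to $\Lambda_j$ keeps both non-negative.

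If the copy lies in $G_i$, then only $\lambda_i$ changes and no move is needed. If it lies in $G_P$, extend one unit to $c'_P$ from each value of $i$ whose bit $p$ is $e$. This is legal by~(\ref{state}). Then project one unit onto each value of $j$ whose bit $p'$ is $e'$. This is legal because $c'_P\geq0$ in the new state.

The distance to $b$ falls at each step, so we reach an optimal configuration. By~(\ref{state}), $f_{\min}$ is then at least $B_1(V)$.
\end{proof}

\subsection{The case of binary VCSPs}

For binary constraints, neither the language nor the domain needs to be fixed. We use the standard decomposition of a submodular table into threshold functions~\cite{CCJK}.

\begin{theorem}
Let $V$ be a binary VCSP with finite costs, given by tables on a totally ordered domain, in which each table is submodular or supermodular. Then $R_1(V)=B_1(V)$, and this number can be computed in polynomial time.
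\end{theorem}
\begin{proof}
Use the chain, and let $x,y$ be the codes of the two arguments of a table. Up to a separable function, the table is $\sum_{p,p'}\Delta_{pp'}x_py_{p'}$, where the mixed second differences $\Delta_{pp'}$ are all non-negative or all non-positive. So it is $u_P+H\circ\beta$ for a bundle $H$ of terms $x_py_{p'}$, or of terms $x_p(1-y_{p'})$. Let $K=\max_{L^2}H$. If $u_P+\ell\circ\beta$ is a maximal minorant, then $\ell\leq2dK$ on the cube by Lemma~\ref{slopes}. Hence $G_P=H+2dK(\pi(x)+\pi(y))$ gives a representation, and Theorem~\ref{reach} applies.
\end{proof}

\section{Languages that are not switchable}\label{hard}

In the vertex cover example, the single parameter $s_{uv}$ affects two variables, like an edge in a matching. We show that every language which is not switchable provides a parameter affecting at least three variables. This leads to three-dimensional matching.

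\subsection{Tree gadgets and walls}

\begin{definition}
A \emph{tree gadget} is a VCSP over $\Gamma$, with integer unary costs of either sign, whose variable--constraint incidence graph is a tree. Some of its variables are marked as \emph{terminals}. It \emph{expresses} the function of the terminals obtained by minimising over the other variables. The set of functions so expressed is denoted by $\Gamma^*$.
\end{definition}

The set $\Gamma^*$ contains $\Gamma$. It is closed under positive integer multiples, under addition of integer separable functions, and under the formation of further tree gadgets. A variable that is not a terminal can be confined to a subset of $D$ by large unary costs.

\begin{lemma}\label{gadget}
Replacing a constraint $g\in\Gamma^*$ by a tree gadget that expresses it, with fresh non-terminal variables, leaves $B_q$ unchanged.
\end{lemma}
\begin{proof}
Given minorants for the constraints of the gadget, add them to its unary costs and minimise over the non-terminals. This is a minorant of $g$ that yields the same bound.

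Conversely, let $\psi$ be a minorant of $g$. Subtract it from the unary costs of the gadget, whose optimum is then non-negative. As in directional arc consistency on trees~\cite{CS}, work from the leaves to a root. At each constraint, extend all the unary costs of its children and project the minima onto its parent. This exposes the optimum, using amounts in $\Zq$. We obtain minorants whose sum, with the original unary costs of the gadget, is everywhere at least $\psi$.
\end{proof}

\begin{definition}
A \emph{wall} of $f$ is the tight set $T$ of a maximal real minorant, such that the separable functions vanishing on $T$ form a space of dimension one. A non-zero function $\nu$ in this space is a \emph{normal}. The \emph{width} of the wall is the number of arguments on which $\nu$ depends.
\end{definition}

The minorant may be taken rational, since it is specified by rational equations and strict inequalities. Subtracting it and scaling, we see that every wall of a function of $\Gamma^*$ is the zero set of a non-negative function of $\Gamma^*$.

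\subsection{On the structure of languages with narrow walls}

Assume throughout this subsection that no function of $\Gamma^*$ has a wall of width three or more.

A wall $T$ uses every value at every argument, so its width cannot be less than two. Let its normal depend on arguments $i$ and $j$. The projection of $T$ on these arguments is a bipartite graph without isolated vertices. If it has $k$ connected components, the separable functions of $t_i,t_j$ that vanish on it form a space of dimension $k-1$. Hence $k=2$ and, up to scaling,
\begin{equation}\label{normal}
\nu(t)=[t_i\in A]-[t_j\in A'],
\end{equation}
where $A$ and $A'$ are the two vertex classes of one component. We call the bipartitions $\{A,D\setminus A\}$ and $\{A',D\setminus A'\}$ that arise in this way \emph{splits}, and their parts \emph{sides}.

\begin{lemma}\label{tripod}
There are no three values each of which is separated from the other two by a split.
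\end{lemma}
\begin{proof}
Let the side $A$ come from the wall $T$. Take a non-negative function with zero set $T$ and minimise over all arguments but $i$ and $j$. Join $2d$ copies of the result in a path, in alternating directions. This expresses a non-negative function $e_A(x,y)$ which vanishes exactly when a walk of length $2d$ joins $x$ to $y$ in the bipartite graph, that is, when $x$ and $y$ are on the same side of the split.

Suppose that, for $k=1,2,3$, the side $A_k$ contains $a_k$ and neither of the other two values. The function
\[\min_{x\in\{a_1,a_2,a_3\}}\ \sum_{k=1}^3e_{A_k}(x,y_k)\]
belongs to $\Gamma^*$, is non-negative, and vanishes exactly when $\sum_k[y_k\in A_k]=1$. This zero set is a union of three boxes and uses every value at every argument. If a separable function vanishes on it, its $k$th component is constant on $A_k$ and on $D\setminus A_k$, so the function is a multiple of $\sum_k[y_k\in A_k]-1$. We have found a wall of width three, a contradiction.
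\end{proof}

The next lemma explains the square. It is an analogue of Menger's theorem that a metric space whose triples are all collinear lies on a line, apart from a four-point exception~\cite{Menger}.

\begin{lemma}\label{encoding}
There is an encoding in which every split is given by a bit.
\end{lemma}
\begin{proof}
Suppose first that two splits \emph{cross}, meaning that they divide $D$ into four non-empty classes. Choose one value in each class, and arrange the four in a cycle in which neighbours are separated by just one of the two splits. By Lemma~\ref{tripod}, no split separates one of these values from both of its neighbours. So any split leaves the four together or divides them into two adjacent pairs. In particular each side contains an even number of them. Changing one chosen value at a time shows that no split cuts a class. There are thus only the two crossing splits, and they define a map onto the square.

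Now suppose that no two splits cross, and let $A$ be a side that is minimal under inclusion. (If there are no splits, any encoding will do.) Every split has a side containing $A$, since otherwise it would cross the split of $A$ or have a side strictly inside $A$. If two sides $S,S'\supseteq A$ were incomparable, values in $A$, $S\setminus S'$ and $S'\setminus S$ would contradict Lemma~\ref{tripod}. So these sides are nested. They are initial segments of a total order on $D$, which defines a map onto the chain.
\end{proof}

\begin{theorem}\label{structure}
If no function of $\Gamma^*$ has a wall of width three or more, then $\Gamma$ is switchable.
\end{theorem}
\begin{proof}
Take $\beta$ from Lemma~\ref{encoding}, and let $f\in\Gamma$ have arity $r$. Let $\Pi$ be the product of $r$ simplices of probability distributions on $D$. Its vertices are the tuples. Separable functions, including the bits, extend to affine functions on $\Pi$. By linear programming duality,
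\[F(\mu)=\max\{\ell(\mu):\ell\text{ is a minorant of }f\}\]
is also the least expectation of $f$ under a distribution on tuples with marginals $\mu$.

The maximal regions on which $F$ is affine are the \emph{cells} of a regular subdivision of $\Pi$ (see~\cite{DRS}). Each cell $C$ is the convex hull of the tight set of a minorant $\ell_C$. A facet of $C$ either lies in the boundary of $\Pi$ or is shared with another cell $C'$. In the second case its vertices form the tight set of $(\ell_C+\ell_{C'})/2$. Since the facet meets the interior of $\Pi$ and has codimension one, this set is a wall, with normal $\ell_C-\ell_{C'}$. By~(\ref{normal}) and Lemma~\ref{encoding}, each such normal is a multiple of $x_p-x_{p'}$ or of $x_p+x_{p'}-1$, for two bits $p,p'$.

Let $u$ be one of the $\ell_C$. Any two cells are joined by a sequence of shared facets, so $\ell_C=u+a_C\circ\beta$ with $a_C$ affine. Hence $f=u+h\circ\beta$, where $h=\max_Ca_C$.

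Now fix diagonals $\delta_1,\dots,\delta_r$. Let $\mu_i$ be uniform on two values whose codes form $\delta_i$. Every bit equals $\frac12$ at $\mu$, so every normal vanishes there. Each cell is cut out of $\Pi$ by sign conditions on normals, and so $\mu$ lies in every cell. Take a distribution attaining $F(\mu)$, and a tuple $t$ in its support. Since $\ell_C(\mu)=F(\mu)$, the tuple $t$ is tight for every $\ell_C$, and every normal vanishes at $t$.

Put $z=\beta(t)\in\delta_1\times\dots\times\delta_r$, and complement bits so that $z=0$. The set $L^r$ remains a lattice. No normal can now be a multiple of $x_p+x_{p'}-1$, so each cell is cut out of $\Pi$ by inequalities $x_p\geq x_{p'}$. Given $x,y\in L^r$, choose tuples with codes $x\wedge y$ and $x\vee y$, and a cell $C$ containing their midpoint. Their bits are those of the midpoint rounded down and up. Rounding preserves the inequalities of $C$, so both tuples lie in $C$. Therefore
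\[h(x\wedge y)+h(x\vee y)=a_C(x\wedge y)+a_C(x\vee y)=a_C(x)+a_C(y)\leq h(x)+h(y).\qedhere\]
\end{proof}

\subsection{Hardness of approximation}

An instance of three-dimensional matching has $n$ elements of each of three colours, and a set of triples containing one element of each colour. A matching is a set of disjoint triples. Petrank~\cite{Petrank} proved that, for some $\gamma>0$, it is \textsf{NP}-hard to distinguish instances with a matching of size $n$ from those with none of size $(1-\gamma)n$ or more, even if each element lies in a bounded number of triples.

\begin{proof}[Proof of the second part of Theorem~\ref{main}]
Implied constants depend only on $\Gamma$ and $q$. By Theorem~\ref{structure}, some non-negative $g\in\Gamma^*$, of arity $r$, has as its zero set a wall $T$ of width at least three. Scale the normal so that its values are integers with greatest common divisor $1$. Write it as $\nu=\sum_i\nu_i$ with integer components, where $\nu_1,\nu_2,\nu_3$ are not constant.

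Let $\mu_1,\dots,\mu_r$ be the marginals of the uniform distribution on $T$. They give each value probability at least $1/|T|$. The expectation of a separable function under their product is its average on $T$. For $\nu$ this is zero, so $\nu$ takes both signs. The minorants of $g$ that vanish on $T$ are therefore the functions $s\nu$ with $-\alpha\leq s\leq\alpha'$, for positive rationals $\alpha,\alpha'$. Replace $g$ by $N(g+\alpha\nu)$, where $N$ and $N\alpha$ are positive integers. Then $g$ still belongs to $\Gamma^*$ and vanishes on $T$, and the range of $s$ becomes $[0,S]$ with $S\geq1$. The minorant $s\nu$ has its values in $\Zq$ exactly when $s\in\Zq$.

\emph{The system of equations.} Take $q$ disjoint copies of an instance of Petrank's problem. For each original element $v$, with copies $v^1,\dots,v^q$, add an element $v^0$ of the same colour, and elements $a_1,\dots,a_q$ and $b_1,\dots,b_q$ of the other two colours. Add the triples $\{v^0,a_j,b_j\}$ and $\{v^j,b_j,a_{j+1}\}$ for $1\leq j\leq q$, with $a_{q+1}=a_1$. The colour classes still have equal sizes. Consider the equations
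\begin{equation}\label{system}
\sum_{\tau\ni w}s_\tau=1\qquad\text{for every element }w,
\end{equation}
with one unknown for each triple $\tau$. The equations at $v^0$ and at the $a_j,b_j$ give the added triples of the first kind the value $1/q$, and those of the second kind $1-1/q$. The equation at $v^j$ then says that the copied triples containing $v^j$ have total $1/q$.

\emph{The VCSP.} For each element $w$ of colour $i\in\{1,2,3\}$, create a variable $x_{w,i}$. If $w$ has colour $1$, also create $x_{w,4},\dots,x_{w,r}$. Each $x_{w,i}$ has unary cost $-\nu_i$. For each triple $\tau=(w_1,w_2,w_3)$, impose the constraint
\[g(x_{w_1,1},x_{w_2,2},x_{w_3,3},x_{w_1,4},\dots,x_{w_1,r}).\]
Given minorants $\ell_\tau$ with values in $\Zq$, let $\Lambda$ be their sum plus the unary costs. If $\ell_\tau=s_\tau\nu$ for every $\tau$, then
\begin{equation}\label{total}
\Lambda=\sum_{w,i}\Bigl(\sum_{\tau\ni w}s_\tau-1\Bigr)\nu_i(x_{w,i}).
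\end{equation}
A matching of size $n$ gives a solution of~(\ref{system}) with values in $\{0,\frac1q,1-\frac1q\}$, and hence $\Lambda=0$.

For arbitrary minorants, call a triple $\tau$ \emph{bad} if $\ell_\tau$ does not vanish on $T$, and a variable \emph{bad} if $\Lambda$ depends on it. Let $k$ be the number of bad triples and variables. Draw each $x_{w,i}$ independently from $\mu_i$. The unary costs have total expectation zero, because the colour classes have equal sizes. Each $\ell_\tau$ has expectation at most zero, and at most $-1/(q|T|)$ if $\tau$ is bad. Each bad variable contributes at least $1/(q|T|)$ to the difference between the expectation and the minimum of $\Lambda$. Thus
\[\min\Lambda\leq-k/(q|T|).\]
In particular $B_q=0$ when there is a matching of size $n$.

Every triple that is not bad has $\ell_\tau=s_\tau\nu$ with $0\leq s_\tau\in\Zq$. If no triple or variable at $w$ is bad, the computation~(\ref{total}) at $w$ shows that its equation holds. So, for all but $O(k)$ original elements $v$, no triple containing $v^1$ is bad and exactly one copied triple containing $v^1$ has $s_\tau>0$. From these positive triples, discard the $O(k)$ that meet an exceptional element. What remains is a matching of size $n-O(k)$. If no matching has size $(1-\gamma)n$ or more, it follows that $B_q\leq-cn$ for a constant $c>0$.

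\emph{Returning to $\Gamma$.} Replace each $g$ by its tree gadget, which preserves $B_q$ by Lemma~\ref{gadget}. The result has $n'=O(n)$ variables, and bounded costs and degrees. When there is a matching of size $n$, optimal minorants can be chosen from a fixed finite set, since $s_\tau$ takes at most three values. Add a sufficiently large constant $M$ to every unary cost. All costs become non-negative, and these minorants can be moved legally by doing all the extensions first and all the projections afterwards. It is therefore \textsf{NP}-hard to distinguish $R_q=B_q=Mn'$ from $R_q\leq B_q\leq Mn'-cn$.
\end{proof}

\section*{Conclusion}

For finite languages of finite-valued functions with arbitrary weights and unary costs, the best bound obtainable by integer projections and extensions is either computable in polynomial time or \textsf{NP}-hard to approximate within some constant factor. The tractable languages are those whose constraints can be made submodular one at a time, on a chain or on a square. They include many for which the VCSP itself is \textsf{NP}-hard. On all of them, ordinary legal moves are as strong as simultaneous ones, and finding the best bound is a generalised matching problem. On the other languages, no fixed precision removes the hardness.

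The classification does not cover infinite costs or languages in which the unary costs are restricted. Nor does it cover the \textsc{Max-AC} problem of~\cite{CS} in its original form, where only whole projections are allowed.

\end{document}
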